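# Anchoring Implicit Generative Models with a Dimension-Free Number of Witness Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The unnormalized mean embedding (UME) compares a generative model with its target at finitely many witness points. A flexible generator can match the target at these points and still be wrong. We ask how many witness points are needed to exclude this for every generator. For the Gaussian kernel and a target with $N$ atoms, or $N$ Gaussian components, in $\mathbb R^d$, we prove that $2N+1$ well-placed points suffice and that $N$ are necessary. The upper bound does not depend on $d$, needs no separation between the modes, and comes with a stability guarantee of optimal exponent. Points that are fixed in advance or drawn at random must number at least $N(d+1)$. Adapting the witness points to the target therefore saves a factor proportional to the dimension.

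## 1 Introduction

Implicit generative models are trained by comparing generated and real data through a family of test functions. Mehrjou, Jitkrittum, Muandet and Schölkopf [1] add to the training loss a term that compares kernel mean embeddings at a few trainable *witness points*. They argue that trainable points recover a distribution from far fewer projections than random ones. They also observe experimentally that points left on previously learned data serve as anchors against forgetting. Their theory concerns local stability and does not quantify either statement.

Both statements lead to one question. Say that a set of witness points *anchors* the target if no other probability distribution agrees with the target at those points. How small can such a set be?

**Previous work.** A single random witness point almost surely separates two distributions that are fixed beforehand [2], and optimized points give more powerful tests [3]. This does not cover a generator, which is chosen after the points.

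Uniqueness against all competitors is studied in non-negative super-resolution. On the line, $2N+1$ Gaussian samples determine an $N$-atom measure [4, 5]. The corresponding bound is $(2N+1)^2$ in the plane [6] and $(2N+1)^d$ in dimension $d$ [7]. These designs serve all targets at once and do not assume that the total mass is known.

Fewer samples are needed if the competitor must also have $N$ atoms. Then $O(Nd)$ generic analytic features suffice [8]. Cuyt and Lee [9] recover the target from $N(d+1)$ samples when one projection separates its atoms, which matches the number of unknowns. Sampling lines can also be chosen adaptively [10]. Every such bound that we know of grows at least like $Nd$.

**Our contribution.** We let the points depend on the target, as examples do in the teaching dimension [11]. After the background (Section 2), we show in Section 3 that:

- $2N+1$ points anchor any $N$-atom target against all probability distributions, in every dimension.
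- The points can be taken in any prescribed open set. With this freedom the bound is optimal up to one point.
- Exactly $N$ points are needed for collinear or well-separated atoms, and $N+O(\log N)$ suffice for affinely independent atoms.
- Fixed or random designs need at least $N(d+1)$ points.

Section 4 works out three examples. The supplementary material contains all proofs.

## 2 Background

**MMD and UME.** Let $k(x,v)=e^{-|x-v|^2/2}$ on $\mathbb R^d$, with reproducing kernel Hilbert space $\mathcal F$. The mean embedding of a probability measure $Q$ is $\mu_Q(v)=\int k(x,v)\,dQ(x)$. For a target $P$ and a model $Q$, the witness function is $w=\mu_P-\mu_Q$. The maximum mean discrepancy [12] and the UME at a nonempty set $V=\{v_1,\dots,v_J\}$ are given by

$$
\mathrm{MMD}(P,Q)=\|w\|_{\mathcal F},\qquad \mathrm{UME}_V^2(P,Q)=\frac1J\sum_{j=1}^J w(v_j)^2 .
$$

The MMD is a metric, and $\mathrm{UME}_V\le\min(1,\mathrm{MMD})$.

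**Gaussian mixtures.** Suppose that noise $\mathcal N(0,s^2I)$ is added to the samples of $P$ and $Q$, and that the kernel has bandwidth $\sigma^2$. The resulting witness function is a constant multiple of the witness function of $P$ and $Q$ at bandwidth $\sigma^2+s^2$. After rescaling, our results on anchoring therefore apply to an $N$-component Gaussian location mixture, with every mixing distribution as a competitor.

Throughout, an *$N$-atom target* is $P=\sum_{i=1}^N\alpha_i\delta_{x_i}$ with positive weights and distinct atoms $X=\{x_1,\dots,x_N\}$.

## 3 Anchoring via Witness Points

### 3.1 Anchors and Certificates

**Definition.** The set $V$ *anchors* $P$ if every Borel probability measure $Q$ with $\mathrm{UME}_V(P,Q)=0$ equals $P$. The *anchor number* $a(P)$ is the least size of such a set, or $\infty$ if there is none.

Consider the two function spaces

$$
\mathcal S_V=\operatorname{span}\{1,\ k(\cdot,v):v\in V\},\qquad 
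\mathcal E_V=e^{|x|^2/2}\mathcal S_V=\operatorname{span}\{e^{|x|^2/2},\ e^{v\cdot x}:v\in V\}.
$$

The UME vanishes exactly when $P$ and $Q$ agree on $\mathcal S_V$.

As in super-resolution [4, 13], we work with dual certificates. A *certificate* is a nonzero $F\in\mathcal E_V$ that is nonnegative and vanishes on the support of $P$. Every $Q$ with zero UME is concentrated on the zero set of $F$. We call $F$ *sharp* if, for some $\kappa>0$,

$$
F(x)\ge\kappa\, e^{|x|^2/2}\rho(x),\qquad \rho(x)=\min\{1,\operatorname{dist}(x,X)^2\}.
$$

### 3.2 Witness Points Adapted to the Target

**Theorem 1.** *Every probability measure satisfies $a(P)\ge|\operatorname{supp}P|$. Conversely, let $P$ be an $N$-atom target in $\mathbb R^d$, and let $U\subset\mathbb R^d$ be nonempty and open. There are $V\subset U$ with $|V|=2N+1$ and $C<\infty$ such that*

$$
\mathrm{MMD}(P,Q)\le C\,\mathrm{UME}_V(P,Q)^{1/2}\quad\text{for every probability measure }Q. \tag{1}
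$$

*In particular, $N\le a(P)\le 2N+1$. For every $N$ and $d$, there are $P$ and $U$ for which no subset of $U$ with fewer than $2N$ points anchors $P$.*

*Proof idea.* Choose $u$ so that the numbers $t_i=u\cdot x_i$ are distinct. The collinear points $0,u,\dots,2Nu$ give the certificate $\prod_i(e^{u\cdot x}-e^{t_i})^2$, which confines $Q$ to $N$ parallel hyperplanes. On the $i$th hyperplane, the atom $x_i$ is singled out by $e^{|x|^2/2}$ minus its tangent plane.

These $N$ tangent planes cost no further witness points. Multiply the certificate by $1/\varepsilon$ and move each point off the line by a distance of order $\varepsilon$. In the limit, the displacements contribute an arbitrary linear function on each hyperplane. The implicit function theorem makes this exact for small $\varepsilon>0$. See Appendix B.

Thus any training procedure that drives $\mathrm{UME}_V$ to zero also drives the MMD to zero, whatever the architecture of the generator. The proof also shows that every $N$-point subset of $\mathbb R^d$ is the exact set of global maximizers of a linear combination of $2N+1$ unit Gaussians.

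For three classes of targets, about one point per mode is enough.

**Theorem 2.** *Let $P$ be an $N$-atom target.*

1. *If the atoms are collinear, in particular if $d=1$, then $a(P)=N$.*
2. *There are absolute constants $C_0,C_1$ such that, if the atoms are at mutual distance at least $C_0\sqrt{\log 2N}$, then some $N$ points satisfy (1) with $C=C_1\sqrt N$.*
3. *If the atoms are affinely independent, then $a(P)\le N+4\lceil\log_2N\rceil+2$.*

Part 3 covers almost every target when $d\ge N-1$.

*Proof idea.* In part 1 the anchors are the nodes of a generalized Gaussian quadrature. In part 2 they are small perturbations of the atoms. In part 3 we send the atoms to vertices of a cube by an affine map, so that $O(\log N)$ points confine $Q$ to parallel hyperplanes. The construction of Theorem 1 then needs only simple zeros. See Appendix C.

### 3.3 Fixed Witness Points and Stability

The next result measures the gain from adapting the points. It also shows that the exponent in (1) cannot be improved with fewer than $N(d+1)$ points.

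**Theorem 3.** *Let $J<N(d+1)$.*

1. *For each $V$ of size $J$, the tuples $(x_1,\dots,x_N)$ that carry an $N$-atom target anchored by $V$ form a Lebesgue null set.*
2. *For each $N$-atom target, $J$ points drawn from a joint density almost surely fail to anchor it.*
3. *No $N$-atom target and set $V$ of size $J$ satisfy $\mathrm{MMD}\le C\,\mathrm{UME}_V^{\,\beta}$ for all $Q$ with $\beta>1/2$.*

*Conversely, for each bounded $\Omega\subset\mathbb R^d$ there is one set $V$ of $N(d+1)+1$ points with the following property. Every $N$-atom target in $\Omega$ whose atoms have distinct first coordinates satisfies $\mathrm{MMD}\le C_P\,\mathrm{UME}_V$ for all $Q$.*

*Proof idea.* A certificate vanishes to first order at each atom, which imposes $N(d+1)$ linear conditions. For the converse we use the sampling pattern of [9] with one more point, and show that it excludes all competitors. See Appendix D.

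Small anchor sets are therefore exceptional, but their guarantee survives approximate placement. We have $|w(v)-w(v')|\le|v-v'|\,\mathrm{MMD}$. So if $V'$ is obtained by moving each point of $V$ by at most $\eta$, then (1) gives

$$
\mathrm{MMD}\le C\,\mathrm{UME}_{V'}^{1/2}+C^2\eta .
$$

## 4 Analytic Examples

We revisit the three one-dimensional families of [1], written in terms of their mixing distributions.

**Single Gaussian.** For $P=\delta_{x_1}$ and $V=\{x_1\}$,

$$
\mathrm{MMD}^2=1-2\mu_Q(x_1)+\|\mu_Q\|_{\mathcal F}^2\le2\,\mathrm{UME}_V .
$$

Any other single point $v$ fails, because it cannot distinguish $\delta_{x_1}$ from $\delta_{2v-x_1}$.

**Mixture of Gaussians.** Let the atoms be $\pm m$ with $m>0$. Placing the two witness points on the modes never anchors the target. Indeed, if $c_0+c_1k(\cdot,m)+c_2k(\cdot,-m)$ has zero derivative at $\pm m$, then $c_1=c_2=0$. Hence there is no certificate, and Lemma A.1 applies.

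The points $\pm\tau$ with $\tau\tanh(m\tau)=m$ do anchor it. For a suitable $c$, the function $e^{x^2/2}-c\cosh(\tau x)$ has double zeros at $\pm m$, and the argument of Appendix C.1 shows that it is a sharp certificate. These anchors lie outside the modes, and they tend to $\pm1$ as the modes merge.

**Spiky Gaussian.** Consider a mixture of two centered Gaussians with different variances. For any output noise that is no wider than the spike, the mixing distribution has infinite support. By Theorem 1, no finite set anchors this target.

## 5 Conclusion

The number of witness points needed to hold a distribution in place equals its number of modes up to a factor of about two, in every dimension. Without adaptation, the number grows linearly with the dimension.

These are population statements for the Gaussian kernel. The anchors are computed from a known target, as when a learned distribution is to be protected against forgetting. We do not claim that gradient ascent finds them. Outside the separated case, the constant in (1) is not explicit and may be large. We have not determined the worst-case value of $a(P)$ between $N$ and $2N+1$ for $d\ge2$.

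---

# Supplementary

All statements are invariant under a common rigid motion of $P$, $Q$ and $V$. We use two standard facts.

- **(E1)** A nonzero sum $\sum_j r_j(t)e^{\tau_jt}$, with distinct real $\tau_j$ and real polynomials $r_j$ of degree less than $n_j$, has at most $\sum_j n_j-1$ real zeros, counted with multiplicity.
- **(E2)** For distinct points $y_i$, the constant $1$, the functions $k(y_i,\cdot)$ and their first partial derivatives are linearly independent.

## A Certificates

**Lemma A.1.** *If $V$ anchors $P$, then a certificate exists and $|\operatorname{supp}P|\le J$.*

*Proof.* Put $\Phi(x)=(k(x,v_j))_{j\le J}$ and $m=\int\Phi\,dP$. Let $\mathcal C\subset\mathbb R^J$ be the convex set of the vectors $\int\Phi\,dQ$, over all probability measures $Q$.

Suppose that $m$ is interior to $\mathcal C$, and choose $y$ with $P(\{y\})=0$. For small $\varepsilon>0$ there is a $Q'$ with $m=\varepsilon\Phi(y)+(1-\varepsilon)\int\Phi\,dQ'$. Then $\varepsilon\delta_y+(1-\varepsilon)Q'$ differs from $P$ and has zero UME, a contradiction.

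Hence there is $c\ne0$ with $f=c\cdot(\Phi-m)\ge0$ on $\mathbb R^d$. By (E2), $f\not\equiv0$. Since $\int f\,dP=0$, the function $f$ vanishes on $\operatorname{supp}P$. So $e^{|x|^2/2}f$ is a certificate.

It follows that the restriction of $\mathcal S_V$ to $\operatorname{supp}P$ has dimension at most $J$. If the support had more than $J$ points, there would be $J+1$ disjoint balls of positive mass. Some nonzero combination $h$ of their indicators would be orthogonal to $\mathcal S_V$ in $L^2(P)$. For small $\varepsilon>0$, the measure $(1+\varepsilon h)P$ would then be another probability measure with zero UME. ∎

**Lemma A.2.** *Let $P$ be an $N$-atom target with a sharp certificate in $\mathcal E_V$.*

*(a) If $\mathcal E_V$ interpolates arbitrary values on $X$, then (1) holds.*

*(b) If $\mathcal E_V$ interpolates arbitrary values and gradients on $X$, then $\mathrm{MMD}\le C\,\mathrm{UME}_V$.*

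*Proof.* For $f=c_0+\sum_jc_jk(\cdot,v_j)$, the Cauchy–Schwarz inequality gives

$$
\Big|\int f\,d(P-Q)\Big|\le\Big(J\sum_{j\ge1}c_j^2\Big)^{1/2}\mathrm{UME}_V. \tag{2}
$$

Applying this to $e^{-|x|^2/2}F$, where $F$ is the sharp certificate, gives $\int\rho\,dQ\le C\,\mathrm{UME}_V$.

Let $\|g\|_{\mathcal F}\le1$. By the reproducing property, $g$ and its derivatives up to order two are bounded uniformly in $g$. The space $\mathcal S_V$ has the same interpolation properties as $\mathcal E_V$. Using a fixed linear interpolation operator, choose $f\in\mathcal S_V$ with the same values as $g$ on $X$, and in case (b) also the same gradients.

The coefficients of $f$ are bounded uniformly in $g$. So $|g-f|\le C\rho^\beta$, with $\beta=1/2$ in (a) and $\beta=1$ in (b). By (2) and Jensen's inequality,

$$
\Big|\int g\,d(P-Q)\Big|\le C\,\mathrm{UME}_V+C\Big(\int\rho\,dQ\Big)^\beta\le C'\,\mathrm{UME}_V^{\,\beta}.
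$$

Take the supremum over $g$. ∎

## B Proof of Theorem 1

Fix $u\neq0$ such that the numbers $t_i=u\cdot x_i$ are distinct. Write $t=u\cdot x$ and $Z_i=\{x:t=t_i\}$. Let $\nabla^\perp$ denote the component of the gradient in $u^\perp$, and put

$$
p(t)=\prod_{i=1}^N(e^t-e^{t_i})^2 .
$$

### B.1 Positivity

The first lemma is a form of the usual augmented Lagrangian argument.

**Lemma B.1.** *Let $H_\varepsilon(x)$ be smooth in $(\varepsilon,x)$ for $\varepsilon$ near $0$. Assume that:*

- *(H1) $|H_\varepsilon(x)-e^{|x|^2/2}|\le Ce^{C|x|}$, uniformly in $\varepsilon$;*
- *(H2) $H_\varepsilon(x_i)=0$ and $\nabla^\perp H_\varepsilon(x_i)=0$ for all $i$ and $\varepsilon$;*
- *(H3) $H_0-e^{|x|^2/2}$ is convex on each $Z_i$.*

*Then the following hold.*

*(a) For all small $\varepsilon$, $H_\varepsilon>0$ on each $Z_i\setminus\{x_i\}$.*

*(b) If also $\nabla H_\varepsilon(x_i)=0$ for all $i$ and $\varepsilon$, there are $M,\kappa>0$ such that $H_\varepsilon+Mp(t)\ge\kappa e^{|x|^2/2}\rho$ on $\mathbb R^d$ for all small $\varepsilon$.*

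*Proof.* By (H1), there is $R$ such that $H_\varepsilon\ge\frac12e^{|x|^2/2}$ for $|x|\ge R$. The Hessian of $e^{|x|^2/2}$ is at least $I$. So (H2) and (H3) give

$$
\nabla^2H_0(x_i)|_{u^\perp}\succeq I,\qquad H_0(x)\ge\tfrac12|x-x_i|^2\quad\text{on }Z_i. \tag{3}
$$

(a) For small $\varepsilon$, the restriction of $H_\varepsilon$ to $Z_i$ is strictly convex on a fixed open ball about $x_i$. By (H2) it is positive there except at $x_i$. On the rest of $Z_i\cap\{|x|\le R\}$, positivity follows from (3) and uniform convergence.

(b) The Hessian of $H_0+Mp(t)$ at $x_i$ is $\nabla^2H_0(x_i)+Mp''(t_i)uu^\top$, and $p''(t_i)>0$. By (3) and a Schur complement, all these matrices are positive definite for some $M=M_1$. Continuity of the Hessian and Taylor's formula give $r,\kappa_1>0$ such that

$$
H_\varepsilon+M_1p(t)\ge\kappa_1|x-x_i|^2\quad\text{for }|x-x_i|<r
$$

and all small $\varepsilon$. Since $p\ge0$, the same holds for every $M\ge M_1$.

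Let $K$ be the compact set obtained by removing these balls from $\{|x|\le R\}$. By (3), the compact set $K\cap\{H_0\le0\}$ meets no $Z_i$, so $p(t)$ is bounded away from zero on it. Hence $H_0+Mp(t)>0$ on $K$ for some $M\ge M_1$. For small $\varepsilon$, the functions $H_\varepsilon+Mp(t)$ then have a common positive lower bound on $K$. The estimates on the balls, on $K$ and on $\{|x|\ge R\}$ together prove the claim. ∎

### B.2 Moving the Points off the Line

The next step perturbs a linear relation to produce a sum of tangent vectors. The same device is familiar from the study of border rank [14].

**Lemma B.2.** *Let $q(t)=\sum_{j=0}^nq_je^{jt}$, with every $q_j\ne0$ and $n\ge N-1$. There are distinct points $v_j(\varepsilon)$, $0\le j\le n$, that tend to $ju$ as $\varepsilon\to0$, and a family $H_\varepsilon$ satisfying (H1)–(H3), such that for small $\varepsilon>0$*

$$
F_\varepsilon:=\frac{q(t)}{\varepsilon}+H_\varepsilon\in\mathcal E_{V_\varepsilon},\qquad V_\varepsilon=\{v_0(\varepsilon),\dots,v_n(\varepsilon)\},
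$$

*and $\mathcal E_{V_\varepsilon}$ interpolates arbitrary values on $X$. If $n\ge2N-1$, one can also require $\nabla H_\varepsilon(x_i)=0$ for all $i$.*

*Proof.* For $a_j\in\mathbb R$ and $b_j\in u^\perp$, set

$$
v_j=ju+\frac{\varepsilon b_j}{q_j},\qquad F=e^{|x|^2/2}+\sum_{j=0}^n\Big(\frac{q_j}{\varepsilon}+a_j\Big)e^{v_j\cdot x}.
$$

The points are distinct because $u\cdot v_j=j|u|^2$. Let $\chi$ be the entire function $\chi(s)=(e^s-1)/s$. Then $F=q(t)/\varepsilon+H$, where

$$
H=e^{|x|^2/2}+\sum_{j=0}^ne^{jt}\Big[a_je^{\varepsilon b_j\cdot x/q_j}+(b_j\cdot x)\,\chi\big(\varepsilon b_j\cdot x/q_j\big)\Big]. \tag{4}
$$

This expression is smooth in $(\varepsilon,a,b,x)$, including at $\varepsilon=0$. There it equals $e^{|x|^2/2}+L$, with

$$
L(x)=A(t)+B(t)\cdot x,\qquad A(t)=\sum_ja_je^{jt},\qquad B(t)=\sum_jb_je^{jt}\in u^\perp .
$$

At the atoms,

$$
L(x_i)=A(t_i)+B(t_i)\cdot x_i,\qquad \nabla L(x_i)=B(t_i)+\big(A'(t_i)+B'(t_i)\cdot x_i\big)u .
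$$

Both $A$ and $B$ are arbitrary polynomials of degree at most $n$ in $e^t$. Lagrange interpolation lets us prescribe first all $B(t_i)$ and then all $A(t_i)$. Thus the linear map

$$
(a,b)\longmapsto\big(L(x_i),\nabla^\perp L(x_i)\big)_{i\le N}\in(\mathbb R\times u^\perp)^N \tag{5}
$$

is onto. If $n\ge2N-1$, Hermite interpolation also lets us prescribe all $A'(t_i)$. In that case the map with $\nabla$ in place of $\nabla^\perp$ is onto $(\mathbb R\times\mathbb R^d)^N$, and we use $\nabla$ in what follows.

Consider the equations $H(x_i)=0$ and $\nabla^\perp H(x_i)=0$ in the unknowns $(a,b)$. At $\varepsilon=0$ they are affine, with surjective linear part (5). So they have a solution, and the implicit function theorem extends it to a smooth curve of solutions $(a(\varepsilon),b(\varepsilon))$.

Let $H_\varepsilon$ be (4) along this curve. Then (H2) holds by construction. Condition (H1) follows from (4), since $a(\varepsilon)$ and $b(\varepsilon)$ are bounded and $|\chi(s)|\le e^{|s|}$. Condition (H3) holds because $L$ is affine on each $Z_i$.

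Finally, the matrix $(e^{v_j(\varepsilon)\cdot x_i})$ tends to the Vandermonde matrix $(e^{jt_i})$. It therefore has rank $N$ for small $\varepsilon$. ∎

### B.3 The Upper Bound

Translate so that $0\in U$. Choose $u$ as above, and so short that $ju\in U$ for $0\le j\le2N$.

The $2N+1$ coefficients of $p$ are, up to sign, elementary symmetric functions of positive numbers, so none vanishes. Apply Lemma B.2 with $q=p$ and $n=2N$. For small $\varepsilon>0$ we have $V_\varepsilon\subset U$. Taking also $\varepsilon\le1/M$ in Lemma B.1(b), we obtain

$$
F_\varepsilon\ge H_\varepsilon+Mp(t)\ge\kappa e^{|x|^2/2}\rho .
$$

Since $F_\varepsilon$ vanishes on $X$, it is a sharp certificate. Lemma A.2(a) gives (1).

### B.4 The Lower Bounds

The bound $a(P)\ge|\operatorname{supp}P|$ is part of Lemma A.1.

For the last assertion, take atoms $t_ie_1$ with $t_i>0$, and let $U=\{v:v\cdot e_1<0\}$. Suppose that $V\subset U$ anchors $P$. Let $\tau_1,\dots,\tau_n<0$ be the distinct first coordinates of its points, so that $n\le|V|$.

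As a function of $t$, the kernel $k(te_1,v)$ is a positive multiple of $e^{-(t-v\cdot e_1)^2/2}$. Hence the $\tau_j$ anchor $\sum_i\alpha_i\delta_{t_i}$ on $\mathbb R$. Lemma A.1 gives a certificate

$$
F(t)=c_0e^{t^2/2}+\sum_{j=1}^nc_je^{\tau_jt}.
$$

It has at least $2N$ zeros in $(0,\infty)$, counted with multiplicity. If $c_0=0$, then (E1) gives $n>2N$.

Suppose that $c_0\neq0$. By Rolle's theorem, each operator $\frac d{dt}-\tau_j$ lowers the number of zeros in $(0,\infty)$ by at most one. So

$$
\prod_j\Big(\frac d{dt}-\tau_j\Big)F=c_0R(t)e^{t^2/2}
$$

has at least $2N-n$ zeros there. The polynomial $R$ arises from $1$ by the steps $R\mapsto R'+(t-\tau_j)R$. It is therefore monic with nonnegative coefficients, and it has no positive zero. Hence $n\ge2N$. ∎

## C Proof of Theorem 2

The case $N=1$ is the first example of Section 4, so let $N\ge2$. Only the upper bounds remain to be proved.

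### C.1 Collinear Atoms

We use Krein's theorem on the lower principal representation [15, Chapter II]:

> Let $2N$ continuous functions on a compact interval be such that no nontrivial linear combination has $2N$ distinct zeros. For every finite positive measure with infinite support, there is a quadrature with $N$ distinct interior nodes and positive weights that is exact on these functions.

Assume that $x_i=t_ie_1$ with $t_1<\dots<t_N$. Let $\gamma$ be the standard normal law on $\mathbb R$, and set

$$
\mathcal T=\operatorname{span}\{e^{t_i\tau},\ \tau e^{t_i\tau}:i\le N\},\qquad \omega(\tau)=\sqrt{1+\tau^2}\,\big(e^{t_1\tau}+e^{t_N\tau}\big).
$$

The functions in $\mathcal T/\omega$ extend continuously to the compact interval $[-\infty,\infty]$. Vanishing at $+\infty$ removes the term $\tau e^{t_N\tau}$, and vanishing at $-\infty$ removes the term $\tau e^{t_1\tau}$. By (E1), a nonzero element therefore has at most $2N-1$ zeros in $[-\infty,\infty]$.

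Apply Krein's theorem to the measure $\omega\,d\gamma$. It gives distinct real nodes $\tau_1,\dots,\tau_N$ and weights $c_j$ such that

$$
\Lambda(h)=\int h\,d\gamma-\sum_jc_jh(\tau_j)
$$

vanishes on $\mathcal T$. Equivalently, the function

$$
G(t)=\Lambda(e^{t\tau})=e^{t^2/2}-\sum_jc_je^{\tau_jt}
$$

satisfies $G(t_i)=G'(t_i)=0$ for all $i$.

Let $\psi(\tau)$ be either $e^{t\tau}$ with $t\notin\{t_1,\dots,t_N\}$, or $\tau^2e^{t_i\tau}$. The space $\mathcal T+\mathbb R\psi$ has dimension $2N+1$, so it contains a nonzero $h$ with $h=h'=0$ at every node. By (E1), these zeros are exactly double and there are no others. So $h$ does not change sign, which gives $\Lambda(h)\ne0$ and hence $\Lambda(\psi)\ne0$.

Thus $G$ has no zeros besides the $t_i$, and $G''(t_i)\neq0$. Since $G$ is positive at infinity, $G\ge0$.

Take $V=\{\tau_je_1:j\le N\}$ and write $x=(t,z)$. The function

$$
e^{|x|^2/2}-\sum_jc_je^{\tau_jt}=G(t)+e^{t^2/2}\big(e^{|z|^2/2}-1\big)
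$$

vanishes on $X$ with positive definite Hessian, is positive elsewhere, and is asymptotic to $e^{|x|^2/2}$. It is therefore a sharp certificate. The matrix $(e^{\tau_jt_i})$ is invertible by (E1), so Lemma A.2(a) applies.

### C.2 Separated Atoms

Let $\delta>0$ be a small absolute constant, and let $\Delta\ge C_0\sqrt{\log2N}$ be the separation. Consider the compact convex set of parameters with $|c_i-1|\le\delta$ and $|v_i-x_i|\le\delta$ for all $i$. Put $r_i=\sum_{j\ne i}c_jk(\cdot,v_j)$.

On the Voronoi cell $W_i$ of $x_i$, we have $|x-v_j|\ge\Delta/2-\delta$ for $j\ne i$. If $C_0$ is large in terms of $\delta$, it follows that $|r_i|$, $|\nabla r_i|$ and $\|\nabla^2r_i\|_{\rm op}$ are at most $\delta/4$ on $W_i$. The continuous map

$$
v_i'=x_i-\frac{\nabla r_i(x_i)}{1-r_i(x_i)},\qquad c_i'=\frac{1-r_i(x_i)}{k(x_i,v_i')}
$$

then preserves the parameter set. By Brouwer's theorem it has a fixed point. There, $g=\sum_jc_jk(\cdot,v_j)$ satisfies $g(x_i)=1$ and $\nabla g(x_i)=0$.

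On the convex set $W_i$, the function $g-k(\cdot,x_i)$ and its Hessian are $O(\delta)$, with absolute constants. This function vanishes to first order at $x_i$, so it is $O(\delta\rho)$. Also $1-k(x,x_i)\ge\rho(x)/3$ on $W_i$. For small $\delta$ we get $1-g\ge\rho/4$ everywhere. Hence

$$
\int\rho\,dQ\le4\sum_jc_j|w(v_j)|\le8N\,\mathrm{UME}_V .
$$

Let $Q'$ be obtained from $Q$ by moving each point to a nearest atom. Since $\|k(x,\cdot)-k(y,\cdot)\|_{\mathcal F}^2\le2\min(1,|x-y|^2)$, we have

$$
\mathrm{MMD}(Q,Q')\le4\,(N\,\mathrm{UME}_V)^{1/2}.
$$

Bounding row and column sums shows that the kernel matrices $k(X,X)$, $k(V,V)$ and $k(V,X)$ are within $1/2$ of the identity in operator norm. If $\xi$ is the weight vector of $P-Q'$, then

$$
\mathrm{MMD}(P,Q')\le2|\xi|\le4|k(V,X)\xi|\le4\sqrt N\,\mathrm{UME}_V+8\,\mathrm{MMD}(Q,Q').
$$

The triangle inequality and $\mathrm{UME}_V\le1$ finish the proof.

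### C.3 Affinely Independent Atoms

Translate so that $x_1=0$, and let $m=\lceil\log_2N\rceil$. The vectors $x_2,\dots,x_N$ are linearly independent. So there are $u_1,\dots,u_m$ such that $u_l\cdot x_i$ is the $l$th binary digit of $i-1$. With $u=\sum_l2^{l-1}u_l$ we have $t_i=i-1$.

The set $V'=\{ju_l:0\le j\le4,\ l\le m\}$ has at most $4m+1$ points. It provides the certificate

$$
\sum_{l=1}^m(e^{u_l\cdot x}-1)^2(e^{u_l\cdot x}-e)^2 .
$$

On the zero set $Z$ of this certificate, $t=u\cdot x$ is a nonnegative integer.

Apply Lemma B.2 with $q(t)=\prod_{i=1}^N(e^t-e^{i-1})$ and $n=N$. All coefficients of $q$ are nonzero, and $V_\varepsilon$ has $N+1$ points. For small $\varepsilon>0$:

- On the hyperplanes $t=0,\dots,N-1$, we have $F_\varepsilon=H_\varepsilon$, which is positive off $X$ by Lemma B.1(a).
- For $t\ge N$, we have $q(t)\ge q(N)>0$, and $H_\varepsilon$ is uniformly bounded below by (H1). So $F_\varepsilon>0$.

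Thus $F_\varepsilon\ge0$ on $Z$, with equality exactly on $X$.

Let $Q$ have zero UME on $V'\cup V_\varepsilon$. The first certificate confines $Q$ to $Z$. The identity $\int e^{-|x|^2/2}F_\varepsilon\,dQ=0$ then confines it to $X$. Since $\mathcal E_{V_\varepsilon}$ interpolates arbitrary values on $X$, we get $Q=P$. At most $N+4m+2$ points were used. ∎

## D Proof of Theorem 3

### D.1 The Lower Bounds

Let $\bar\Phi(x)=(1,k(x,v_1),\dots,k(x,v_J))$. Let $\mathsf M$ be the $(J+1)\times N(d+1)$ matrix with columns $\bar\Phi(x_i)$ and $\partial_l\bar\Phi(x_i)$. Up to positive column factors, $\mathsf M$ is the Jacobian of

$$
\Psi(\alpha,X)=\sum_i\alpha_i\bar\Phi(x_i),\qquad\alpha\in(0,\infty)^N .
$$

The first coordinate of $\Psi$ is the total mass. A certificate vanishes to first order on $X$, so it gives a nonzero left null vector of $\mathsf M$. By Lemma A.1,

$$
V\text{ anchors }P\quad\Longrightarrow\quad\operatorname{rank}\mathsf M\le J<N(d+1). \tag{6}
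$$

*Part 1.* Fix $V$. The minors of $\mathsf M$ are analytic in $X$, so the rank takes its largest value on an open set with null complement. Suppose that a target with $X$ in this set is anchored. By (6) and the constant rank theorem, the fiber of $\Psi$ through $(\alpha,X)$ has positive dimension. Nearby points of the fiber are other probability measures with zero UME, a contradiction.

*Part 2.* Fix $X$. By (E2), the rows $(k(x_i,v),\nabla_xk(x_i,v))_{i\le N}$ span $\mathbb R^{N(d+1)}$ as $v$ varies. The first row of $\mathsf M$ is nonzero and $J+1\le N(d+1)$, so some $V$ gives rank $J+1$. By analyticity, almost every $V$ does. Now apply (6).

*Part 3.* If the inequality holds, then $V$ anchors $P$. By (6), $D\Psi$ has a nonzero null vector $\xi$. For small $s$, the parameters $(\alpha,X)+s\xi$ define probability measures $Q_s$ with $\mathrm{UME}_V(P,Q_s)=O(s^2)$. By (E2), there is a point $v$ with $\frac d{ds}\mu_{Q_s}(v)\big|_{s=0}\ne0$. So $\mathrm{MMD}(P,Q_s)\ge c|s|$ for some $c>0$ and all small $s$. This forces $\beta\le1/2$.

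### D.2 A Fixed Design

Write $x=(t,z_2,\dots,z_d)$, and translate so that $z_l\le0$ on $\Omega$ for every $l$. Take $u=e_1$ and

$$
V=\{je_1:0\le j\le2N\}\ \cup\ \{je_1+e_l:0\le j<N,\ 2\le l\le d\}.
$$

This set has $N(d+1)+1$ points. The space $\mathcal E_V$ contains every function

$$
L=A(t)+\sum_{l=2}^dB_l(t)e^{z_l},
$$

where $A$ and $B_l$ are polynomials in $e^t$ of degrees at most $2N$ and $N-1$ respectively. These functions interpolate arbitrary values and gradients on $X$: first prescribe the $B_l(t_i)$, and then $A(t_i)$ and $A'(t_i)$.

Choose $L$ so that $H=e^{|x|^2/2}+L$ vanishes to first order on $X$. With $z_{il}$ the $l$th coordinate of $x_i$, the derivative in $z_l$ gives

$$
B_l(t_i)e^{z_{il}}=-z_{il}\,e^{|x_i|^2/2}\ge0 .
$$

So $L$ is convex on every $Z_i$. Lemma B.1(b), applied to the constant family $H_\varepsilon=H$, gives the sharp certificate $H+Mp(t)\in\mathcal E_V$. Lemma A.2(b) completes the proof. ∎
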